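# Limits of Compressing Fair-Ranking Policies into Mixtures of Dual Vectors

Claude

*Autonomous unpublished manuscript*

## Abstract

Impact-based fair-ranking policies are served as mixtures of deterministic components. Recent work stores each component as one dual vector indexed by the $n$ items, shrinks the mixture by random subsampling, and leaves better compressors to future work. We determine how much better a compressor can be in the worst case, when score ties are broken by an item order shared by all users. Suppose that no component of some optimal dual mixture gives an item more than $B\ge2$ times its smoothed mean impact, and that $8B\log(4n)\le S\le n^{1/35}/140$. Then the best mixture of $S$ dual vectors has worst-case log-welfare loss $\Theta(B/S)$ per item. For fixed $B$, the largest relative loss of an item is $\Theta(\sqrt{\log n/S})$. Subsampling attains both rates. The lower bounds allow arbitrary new dual vectors and weights, and they hold with one displayed position and binary relevance. They come from a market that runs a linearity test on the item order. In contrast, mixtures of $S$ user-specific rankings have worst-case losses $\Theta(B^2/S^2)$ and $\Theta(B/S)$. In this range, storing dual vectors therefore forfeits a quadratic gain in accuracy that no compressor can recover.

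## 1 Introduction

A platform that ranks items for many users also decides how clicks and sales are divided among item providers. Impact-based fair ranking [15] makes this division by maximizing the Nash social welfare of the items. The optimal policy is usually stochastic, so the platform stores a mixture of deterministic components and draws one for each request. Storage grows with the number of components.

Prior research offers two kinds of component. Frank–Wolfe methods store one ranking per user [19]. Uehara et al. [18] store one dual vector, which rescales the relevance scores of every user. They show that $n$ components suffice for exact optimality, and they go below $n$ by weighted random subsampling. When component impacts are at most $B$ times their means, their guarantee for $S$ samples from an optimal mixture is a welfare loss of $O(B^2\log n/S)$ per item. They propose optimization-based compressors as future work.

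Sampling is the classical way to sparsify a convex combination [1], and there are matching lower bounds for general point sets [9, 10, 14]. Those bounds choose the available points adversarially. A market cannot do this directly. A compressor may leave the given mixture and use any of the $n!$ item orders, and it can help a deprived item simply by moving it up. In the simplest markets the resulting impact vectors are the vertices of a submodular base polytope, a class for which Chakrabarty et al. [7] asked whether the general bounds can be improved.

Structure often does help. Rounding for assignment problems loses at most one object per agent [2, 6, 16], and Shapley–Folkman theorems give dimension-free errors for structured lattice sets [11, 12]. Halpern et al. [8] compress a single profile of rankings while preserving its position frequencies up to rounding, and they show that the analogous guarantee for pairwise comparisons can fail. None of these results says whether subsampling wastes components in fair ranking.

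We answer this question for both kinds of component. Throughout, a dual component breaks ties by an item order shared by all users, and $B\ge2$ bounds the component impacts of some optimal dual mixture relative to their smoothed means. Our contributions are as follows.

1. **A lower bound for all dual mixtures.** For $S\ge B$ and $n\ge(140S)^{35}$, we construct a market in which every mixture of $S$ dual vectors loses $\Omega(B/S)$ welfare per item. Some item also loses an $\Omega(\min\{1,\sqrt{\log n/S}\})$ fraction of its impact.
2. **Optimality of subsampling.** For $S\ge8B\log(4n)$, subsampling matches the welfare bound up to an absolute constant. It matches the itemwise bound for fixed $B$.
3. **Faster rates for user-specific rankings.** For any display length and $S>B$, some mixture of $S$ ranking tensors loses at most $B^2/(8(S-B)^2)$ welfare per item. It costs each item at most a $B/S$ fraction of its smoothed impact. Both rates are tight for $n\ge4S$, and the constant $1/8$ is sharp as $B$, $S/B$ and $n/S$ grow.

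## 2 Setup and Loss Measures

### 2.1 Impact-Based Fair Ranking

We follow the model of [15, 18]. A market has $m$ users, $n$ items, relevance scores $r(u,i)\ge0$, and a smoothing parameter $\eta>0$. The exposure weights satisfy $1\ge e(1)\ge\dots\ge e(K)>0$, with $e(k)=0$ for $k>K$. A policy $X$ shows item $i$ to user $u$ at position $k$ with probability $X_{u,i,k}$, and each slice $X_u$ is doubly stochastic. Impacts and welfare are

$$
\mathrm{Imp}_i(X):=\sum_{u,k}e(k)\,r(u,i)\,X_{u,i,k},\qquad F_\eta(X):=\sum_{i=1}^n\log\big(\eta+\mathrm{Imp}_i(X)\big).
$$

By strict concavity, all maximizers $X^\star$ of $F_\eta$ have the same impact vector $y^\star$. We measure a policy by its *welfare loss* and its *itemwise loss*:

$$
\mathcal L_{\rm wel}(X):=\frac{F_\eta(X^\star)-F_\eta(X)}{n},\qquad
\mathcal L_{\rm item}(X):=\max_i\frac{(y_i^\star-\mathrm{Imp}_i(X))_+}{\eta+y_i^\star}.
$$

### 2.2 Mixture Representations

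A *ranking tensor* $P$ assigns one deterministic ranking to each user. A *user-coupled mixture* is a convex combination $X=\sum_s\omega_sP^{(s)}$ of ranking tensors with positive weights.

It is a *dual mixture* if each $P^{(s)}$ sorts the items by $\lambda_i^{(s)}r(u,i)$ for some $\lambda^{(s)}\in\mathbb R^n_{++}$. Uehara et al. leave the tie-breaking rule unspecified. We let each component break ties by an item order that may depend on $s$ but not on the user. Breaking ties by item index is a special case.

The *peak* of a mixture is

$$
B(X):=\max_{s,i}\frac{\mathrm{Imp}_i(P^{(s)})}{\eta+\mathrm{Imp}_i(X)}.
$$

This is the parameter that governs the subsampling guarantee in [18, Proposition 3.5], where $\rho_X=B(X)\sqrt{\log(4n/\delta)/(2S)}$. We call a market *$B$-bounded* if it has an optimal dual mixture, of any size, with peak at most $B$.

## 3 Compression into Dual Mixtures

We first state the lower bound and the matching guarantee for subsampling. We then describe the two ingredients of the lower bound. Proofs are in Appendix A.

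### 3.1 Lower Bound and Optimality of Subsampling

**Theorem 3.1 (Lower bound for dual mixtures).** *There is an absolute constant $c_0>0$ with the following property. Let $\eta>0$ and $B\ge2$, and let $S\ge B$ and $n\ge(140S)^{35}$ be integers. There is a $B$-bounded market with $n$ items, $K=1$ and relevance scores in $\{0,1\}$ in which every dual mixture $X$ with at most $S$ components satisfies*

$$
\mathcal L_{\rm wel}(X)\ge c_0\frac BS,\qquad
\mathcal L_{\rm item}(X)\ge c_0\min\Big\{1,\sqrt{\frac{B+\log n}{S}}\Big\}.
$$

The mixture $X$ may have any weights and any dual vectors, and its own peak is unrestricted. The theorem thus applies to every compressor that returns a dual mixture, whatever its running time.

For the upper bound we use the procedure of [18] and analyze it through second moments.

**Proposition 3.2 (Subsampling).** *Let $S\ge8B\log(4n)$, and let $\hat X$ average $S$ independent draws from an optimal dual mixture with peak at most $B$. With probability at least $1/2$,*

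$$
\mathcal L_{\rm wel}(\hat X)\le\frac{4B}{S},\qquad \mathcal L_{\rm item}(\hat X)\le\sqrt{\frac{2B\log(4n)}{S}}.
$$

### 3.2 A Market That Tests Linearity

Our market forces a nearly optimal dual mixture to use item orders that, on average, are close to encodings of a hidden message. The encoding is the Hadamard code, and the users carry out the linearity test of Blum, Luby and Rubinfeld [5].

Let $V$ be the field with $T$ elements, where $T$ is a power of two, and put $\langle a,x\rangle:=\mathrm{Tr}(ax)\in\mathbb F_2$. Fix an $\mathbb F_2$-subspace $C\subseteq V$ of size $q\ge4$.

- A *message* is a point $x\in V$.
- A *literal* is a pair $\ell=(a,\sigma)\in V\times\mathbb F_2$. It is *true* for $x$ if $\langle a,x\rangle=\sigma$.
- A *question* is a pair $p=(p_1,p_2)\in V^2$, viewed as the $\mathbb F_2$-linear map $p(c):=p_1c+p_2c^2$ on $C$.
- An *answer* is one of the $q$ linear maps $v:C\to\mathbb F_2$. The *correct* answer to $p$ for the message $x$ is $x_p(c):=\langle p(c),x\rangle$.
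- Answering $v$ to $p$ *asserts* the literals $(p(c),v(c))$ for all nonzero $c\in C$.

For distinct nonzero $c,c'\in C$, the determinant $cc'(c+c')$ is nonzero. Hence, for a uniform question $p$,

$$
(p(c),p(c'))\ \text{is uniform on } V^2. \tag{3.1}
$$

For a signed measure $\mu$ on $V$, let $\mu_p(v):=\mu\{x:x_p=v\}$, and let $\mu[\ell]$ be the measure of the messages for which $\ell$ is true. We use two seminorms, both at most the $\ell_1$ norm:

$$
\|\mu\|_{\rm avg}:=\mathbb E_p\sum_v|\mu_p(v)|,\qquad
\|\mu\|_{\max}:=\max_{a\in V}\Big|\sum_x\mu(x)(-1)^{\langle a,x\rangle}\Big|.
$$

**Items.** Fix a probability distribution $\mu$ on $V$ and an integer $n$. Each item $i$ has a *target* $t_i\in[0,2]$. One *layer* consists of the following items.

- For each pair $(p,v)$ there are $\lceil q\mu_p(v)\rceil$ *answer items*, with equal targets summing to $q\mu_p(v)$. They assert the same literals as $(p,v)$.
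- For each literal $\ell$ there are $qT/2$ *guards*, each with target $1+\mu[\ell]$.
- Each guard $g$ of $\ell$ has its own *clock* $\bar g$, with target $1-\mu[\ell]$.

With $N:=qT^2$, a layer has $N$ guards, $N$ clocks, and $n_0\le4N$ items in all. We take $R:=\lfloor n/n_0\rfloor$ layers and add padding items with target $0$ to reach $n$ items.

**Users.** Let $K=1$ and $e(1)=1$. Each user has a weight and a set of items. Its relevance equals its weight on that set and is zero elsewhere.

| User | Weight | Set |
|---|---|---|
| Question user, one per question $p$ and layer | $q$ | the answer items of $p$ in that layer, and all clocks in all layers |
| Guard user, one per guard $g$ of a literal $\ell$ | $1$ | $g$, and all answer items in all layers that assert $\ell$ |
| Pair user, one per guard $g$ | $1$ | $g$ and $\bar g$ |
| Private user, one per item $i$ | $4-t_i$ | $i$ |

A dual component acts on this market through a single total order of the items. Each user is shown the first item of its set, and we say that this item *wins* the user.

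The users impose three pressures on the order. Question users require an answer to come before the first clock. Guard users require the guards of a literal to come before any answer that asserts it. Pair users allow only half of the guards to come before their clocks. So almost all questions must be answered while only about half of the literals are asserted, which makes the answers nearly consistent.

The orders can violate the first two requirements. However, the impact that they divert goes to very few items, so some layer gains nothing from it. This is the basis of the next result.

**Proposition 3.3 (Decoding a dual mixture).** *Let $n\ge24qST^3$. The market above has $y_i^\star=4$ for all $i$, and it has an optimal dual mixture whose components give every item impact at most $4+q$.*

*Let $X$ be any dual mixture with at most $S$ components. Let $\bar d$ and $d_{\max}$ be the mean and the maximum of the deficits $d_i:=(4-\mathrm{Imp}_i(X))_+$. Then some distribution $\nu$ on at most $S$ messages satisfies*

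$$
\|\mu-\nu\|_{\rm avg}\le1100\,\bar d,\qquad \|\mu-\nu\|_{\max}\le350\,d_{\max}.
$$

### 3.3 A Distribution without Sparse Approximations

It remains to choose $\mu$. The approximation $\nu$ may use messages outside the support of $\mu$, and a counting argument accounts for this freedom.

**Proposition 3.4 (Hard distribution).** *Let $M\ge70S$ and $q\in[4,4S]$ be powers of two. Put $T:=M^{11}$ and $h:=\min\{\log_2M,70S\}$. There is a distribution $\mu$, uniform on $70S$ messages, such that every distribution $\nu$ on at most $S$ messages satisfies*

$$
\|\mu-\nu\|_{\rm avg}\ge\frac1{140}\sqrt{\frac qS},\qquad
\|\mu-\nu\|_{\max}\ge\frac1{140}\sqrt{\frac hS}.
$$

Theorem 3.1 follows by taking $q$ of order $B$ and $\log M$ of order $\log n$.

## 4 Compression into User-Coupled Mixtures

Theorem 3.1 relies on all users seeing the same item order. We now show that the rates improve quadratically when rankings are chosen user by user. Proofs are in Appendix B.

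### 4.1 Upper Bound and Tightness

For a policy $X$, let $b_i:=\max\{e(k)r(u,i):X_{u,i,k}>0\}$. If $X$ is a mixture with peak at most $B$, then

$$
b_i\le B\big(\eta+\mathrm{Imp}_i(X)\big)\quad\text{for all } i. \tag{4.1}
$$

**Theorem 4.1 (User-coupled compression).** *For every market, policy $X$ and integer $S\ge1$, there is a uniform mixture $\hat X$ of $S$ ranking tensors with*

$$
\mathrm{Imp}_i(\hat X)\ge\mathrm{Imp}_i(X)-b_i/S\quad\text{for all } i.
$$

*If (4.1) holds and $S>B$, then $\hat X$ can be chosen so that also*

$$
F_\eta(\hat X)\ge F_\eta(X)-\frac{nB^2}{8(S-B)^2}.
$$

The policy $X$ need not be optimal. For $K=1$, the itemwise statement is classical assignment rounding [6, 16]. For $K>1$, we combine the forest structure behind that rounding with the edge directions of permutahedra. The rounding is unbiased and confines each impact to one interval of length $b_i/S$, which gives the constant $1/8$.

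**Proposition 4.2 (Tightness).** *Let $\eta>0$ and $B\ge2$, and let $S\ge B$ and $n\ge2S$ be integers. There is a $B$-bounded market with $n$ items and $K=1$ in which every user-coupled mixture $X$ with at most $S$ components satisfies*

$$
\mathcal L_{\rm wel}(X)\ge\Big(1-\frac{2S}n\Big)\frac{(B-1)^2}{8S^2},\qquad \mathcal L_{\rm item}(X)\ge\frac{B-1}{2S}.
$$

### 4.2 The Gap between the Two Representations

The four bounds combine as follows.

**Corollary 4.3 (Worst-case rates).** *Let $B\ge2$ and $8B\log(4n)\le S\le n^{1/35}/140$. Over $B$-bounded markets with $n$ items, the best mixture with $S$ components has these worst-case losses.*

| Components | Welfare loss | Itemwise loss |
|---|---|---|
| Dual vectors | $\Theta(B/S)$ | $\Theta(\sqrt{\log n/S})$ for fixed $B$ |
| Ranking tensors | $\Theta(B^2/S^2)$ | $\Theta(B/S)$ |

*In particular, fix $B$, let $\varepsilon$ be sufficiently small, and let $n\ge\varepsilon^{-80}$. In the worst case, itemwise loss $\varepsilon$ takes $\Theta(\varepsilon^{-2}\log n)$ dual vectors but only $\Theta(\varepsilon^{-1})$ ranking tensors.*

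At a fixed small accuracy, the ratio between the two support sizes is therefore unbounded as the catalog grows.

## 5 Conclusion

We studied how far the compression of impact-based fair-ranking policies can be improved. On large catalogs and under shared tie-breaking, subsampling is a worst-case optimal compressor into dual mixtures, up to an absolute constant for welfare. For a fixed peak, its logarithmic dependence on the catalog size is also necessary for itemwise guarantees. User-specific rankings avoid that logarithm and improve both rates quadratically. A better worst-case guarantee for a dual compressor must use more information about the market than the peak of one optimal mixture.

**Limitations.** The lower bound needs $n\ge(140S)^{35}$, and we have not optimized the exponent or the constants. It uses many exact ties. It does not cover user-dependent tie-breaking or representations other than finite dual mixtures. It is consistent with the experiments of [18], which found almost no welfare gap between the two representations on real-valued scores. Our hypothesis bounds only the components of one optimal mixture, so we do not settle the question of [7], which concerns bounds on all vertices. For itemwise loss with growing $B$, a gap remains between $B+\log n$ and $B\log n$. We report no experiments.

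## A Proofs for Dual Mixtures

This appendix proves the results of Section 3, starting from two known facts.

### A.1 Linearity testing and fourth moments

**Lemma A.1 ([3, 5]).** *Suppose that $f:V\to\mathbb F_2$ violates $f(a)+f(a')=f(a+a')$ for an $\varepsilon$ fraction of the pairs $(a,a')$. Then some $x\in V$ satisfies $\Pr_a[f(a)\ne\langle a,x\rangle]\le\varepsilon$.*

*Proof.* Put $\phi(x):=\mathbb E_a(-1)^{f(a)+\langle a,x\rangle}$. Fourier expansion and Parseval's identity give $1-2\varepsilon=\sum_x\phi(x)^3\le\max_x\phi(x)$. ∎

**Lemma A.2 ([4]).** *Let $Z$ be a sum of 4-wise independent, mean-zero variables with values in $[-1,1]$. If $\mathbb EZ^2\ge1$, then $\mathbb E|Z|\ge\frac12(\mathbb EZ^2)^{1/2}$.*

*Proof.* Expanding gives $\mathbb EZ^4\le\mathbb EZ^2+3(\mathbb EZ^2)^2\le4(\mathbb EZ^2)^2$. Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}$. ∎

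### A.2 Decoding a dual mixture

*Proof of Proposition 3.3.*

**Step 1: the optimum.** Draw $x\sim\mu$ and order the items in five groups:

1. guards of true literals;
2. correct answer items;
3. clocks;
4. guards of false literals;
5. all remaining items.

Order each group uniformly at random. Every total order is induced by a dual vector with distinct entries, so this is a finite dual mixture.

Since $\mu(x)>0$, every question has a correct answer item in every layer. Each question user is therefore won by a uniformly random one of its correct answer items. Each guard wins its guard user, because only incorrect answer items assert false literals. A guard wins its pair user exactly when its literal is true.

Item $i$ thus receives $t_i$ in expectation from non-private users, and $4$ in total. It receives at most $4+q$ in any component. Every user contributes its full weight, so the weights sum to $4n$ and no policy has a larger total impact. By concavity, this mixture is optimal.

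**Step 2: an unmarked layer.** Now let $X$ have at most $S$ components. Probabilities over $s$ refer to its mixture weights.

In each component, mark the first clock. For each literal, also mark the first answer item that asserts it, if there is one. At most $S(2T+1)\le3ST$ items are marked, and $R\ge6ST$. So at least $R/2$ layers contain no marked item. Fix one of them with the smallest total deficit, and write this total as $\delta N$. Since $n\le(R+1)n_0$ and $n_0\le4N$,

$$
\delta\le\frac{2n\bar d}{RN}\le12\bar d,\qquad \delta\le4d_{\max}. \tag{A.1}
$$

From now on we work in this layer. Its answer items never win guard users, and its clocks never win question users, because any such winner is marked.

Let $\delta_p$ be the total deficit of the answer items of $p$, divided by $q$. Let $\delta_\ell$ be the average of $d_g+2d_{\bar g}$ over the guards $g$ of $\ell$. A question has at most $2q$ answer items. Hence, with uniform $p$ and $\ell$,

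$$
\mathbb E_p\delta_p\le\delta,\qquad \mathbb E_\ell\delta_\ell\le2\delta,\qquad \delta_p\le2d_{\max},\qquad \delta_\ell\le3d_{\max}. \tag{A.2}
$$

**Step 3: most questions are answered.** Say that component $s$ *answers $v$ to $p$* if an answer item of $(p,v)$ wins the question user of $p$. Let $\pi_p(v)$ be the probability of this event. The items of $(p,v)$ receive exactly $q\pi_p(v)$ from non-private users, while their targets sum to $q\mu_p(v)$. Therefore

$$
\sum_v\big(\mu_p(v)-\pi_p(v)\big)_+\le\delta_p,\qquad\text{and so}\qquad \Pr_s[p\text{ is unanswered}]\le\delta_p. \tag{A.3}
$$

**Step 4: few literals are asserted.** Let $D_s$ be the set of literals asserted by the answers that component $s$ gives. We claim that

$$
\Pr_s[\ell\in D_s]\le\mu[\ell]+\delta_\ell. \tag{A.4}
$$

Fix a guard $g$ of $\ell$. Let $\alpha$ be the probability that $g$ loses its guard user, and let $\beta$ be the probability that it wins its pair user.

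If $\ell\in D_s$, then some answer item asserting $\ell$ precedes every clock. If $g$ wins its guard user in that component, it precedes this item and hence precedes $\bar g$. Thus $\Pr_s[\ell\in D_s]\le\alpha+\beta$.

The non-private impacts of $\bar g$ and $g$ are $1-\beta$ and $1-\alpha+\beta$. Comparing them with the targets gives

$$
\beta\le\mu[\ell]+d_{\bar g},\qquad \alpha\le\beta-\mu[\ell]+d_g\le d_{\bar g}+d_g.
$$

Adding these bounds and averaging over $g$ proves (A.4).

**Step 5: each component determines a message.** Let $\theta_s$ be the fraction of unanswered questions. By (A.2) and (A.3), $\mathbb E_s\theta_s\le\delta$. Call $a\in V$ *doubled* if both of its literals lie in $D_s$, and let $\kappa_s$ be the fraction of doubled points. Fix distinct nonzero $c,c'\in C$.

The point $p(c)$ is uniform, and it has a literal in $D_s$ whenever $p$ is answered. Hence $|D_s|/T\ge1-\theta_s+\kappa_s$. Summing (A.4) over the $2T$ literals gives $\mathbb E_s|D_s|/T\le1+4\delta$. It follows that $\mathbb E_s\kappa_s\le5\delta$.

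Choose $f_s:V\to\mathbb F_2$ so that $(a,f_s(a))\in D_s$ whenever $a$ has a literal in $D_s$. Suppose that $p$ receives the answer $v$ and that none of $p(c)$, $p(c')$, $p(c+c')$ is doubled. Then $f_s$ takes the values $v(c)$, $v(c')$ and $v(c)+v(c')$ at these points. By (3.1), $f_s$ therefore fails the linearity test with probability at most $\theta_s+3\kappa_s$. Lemma A.1 gives a message $x^s$ such that $\langle\cdot,x^s\rangle$ differs from $f_s$ on at most this fraction of $V$.

Let $A_s$ be the set of points $a$ that have a literal in $D_s$ which is false for $x^s$. Each such point is doubled or satisfies $f_s(a)\ne\langle a,x^s\rangle$. Hence

$$
\mathbb E_s|A_s|/T\le\mathbb E_s(\theta_s+4\kappa_s)\le21\delta. \tag{A.5}
$$

Let $\nu$ be the law of $x^s$. It is supported on at most $S$ messages.

**Step 6: the average seminorm.** Suppose that component $s$ gives $p$ an answer $v$ that is incorrect for $x^s$. Distinct linear maps on $C$ differ at $q/2$ points, so $p(c'')\in A_s$ for at least $q/2$ nonzero $c''\in C$. Each $p(c'')$ is uniform. By Markov's inequality and (A.5), an incorrect answer has probability at most $42\delta$ over $p$ and $s$.

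Also, $\nu_p(v)$ is at least $\pi_p(v)$ minus the probability that $v$ is given to $p$ and is incorrect. Together with (A.1)–(A.3), this yields

$$
\|\mu-\nu\|_{\rm avg}=2\,\mathbb E_p\sum_v\big(\mu_p(v)-\nu_p(v)\big)_+\le2(\delta+42\delta)\le1100\,\bar d.
$$

**Step 7: the maximum seminorm.** Fix $a\in V$, and draw $p$ uniformly subject to $p(c)=a$. By (3.1), each of $p(c')$ and $p(c+c')$ is uniform.

Suppose that $p$ is answered and that neither point lies in $A_s$. The answer is then correct at $c'$ and at $c+c'$, so it is correct at $c$. This means that $(a,\langle a,x^s\rangle)\in D_s$. By (A.1)–(A.3) and (A.5), the supposition fails with probability at most $2d_{\max}+42\delta\le170d_{\max}$.

For both literals $\ell$ of $a$, (A.4) now gives

$$
\nu[\ell]\le\Pr_s[\ell\in D_s]+170d_{\max}\le\mu[\ell]+173d_{\max}.
$$

The two literals are complementary, so $|\mu[\ell]-\nu[\ell]|\le173d_{\max}$. Hence $\|\mu-\nu\|_{\max}\le346d_{\max}$. ∎

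### A.3 The hard distribution

*Proof of Proposition 3.4.* Put $L:=70S$, so that $q<L\le M$. Partition $[L]$ into $h$ blocks of size at most $2L/h$. Fix $a_1,\dots,a_h\in V$ that are linearly independent over $\mathbb F_2$.

**Step 1: independent messages.** We choose messages $x_{t,z}$, for $t\in[L]$ and $z\in\mathbb F_M$, with two properties.

1. $\langle a_j,x_{t,z}\rangle=1$ exactly when $t$ lies in block $j$.
2. No combination of between one and four of the messages, with nonzero coefficients from $C$, equals zero.

Choose the messages one at a time. The first property leaves $T/2^h\ge M^{10}$ candidates. The second excludes at most $q^4(LM)^3<M^{10}$ of them, so the choice is always possible. The messages are distinct by the second property.

For any four of these messages $x^1,\dots,x^4$, the correct answers to a uniform question are independent and uniform. Indeed, the map from questions to the four answers is $\mathbb F_2$-linear. If it were not onto, some nonzero $(c_1,\dots,c_4)\in C^4$ would satisfy $\sum_i\langle p(c_i),x^i\rangle=0$ for all $p$. Taking $p_2=0$ would give $\sum_ic_ix^i=0$, a contradiction. In particular, the bits $\langle a,x_{t,z}\rangle$ are 4-wise independent and uniform when $a$ is uniform.

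**Step 2: many separated distributions.** Consider the Reed–Solomon code obtained by evaluating the polynomials of degree less than $L/2$ at $L$ points of $\mathbb F_M$. It has $M^{35S}$ words. For a word $w$, let $\mu^w$ be uniform on $\{x_{t,w_t}:t\in[L]\}$. Two distinct words $w,w'$ differ on a set $J$ with $|J|>L/2$.

For each answer $v$, the quantity $L(\mu^w_p(v)-\mu^{w'}_p(v))$ is a signed sum of $2|J|$ centered indicators that are 4-wise independent. Its variance is $2|J|q^{-1}(1-q^{-1})\ge3L/(4q)\ge1$. Applying Lemma A.2 and summing over the $q$ answers gives

$$
\|\mu^w-\mu^{w'}\|_{\rm avg}\ge\frac qL\cdot\frac12\sqrt{\frac{3L}{4q}}\ge\frac25\sqrt{\frac qL}=:\Delta_{\rm avg}.
$$

Next, let $J_j$ be the part of $J$ in block $j$, and put

$$
Z_j(a):=\sum_{t\in J_j}\Big((-1)^{\langle a,x_{t,w_t}\rangle}-(-1)^{\langle a,x_{t,w'_t}\rangle}\Big).
$$

Adding $a_j$ to $a$ negates $Z_j$ and leaves the other sums unchanged, so the signs of all the sums can be aligned. Lemma A.2 and the bound $|J_j|\le2L/h$ then give

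$$
L\|\mu^w-\mu^{w'}\|_{\max}\ge\mathbb E_a\sum_j|Z_j(a)|\ge\sum_j\sqrt{\frac{|J_j|}2}\ge\frac{|J|}{2}\sqrt{\frac hL}.
$$

Thus $\|\mu^w-\mu^{w'}\|_{\max}\ge\frac14\sqrt{h/L}=:\Delta_{\max}$.

**Step 3: counting.** Take a distribution on at most $S$ messages and round its weights down to multiples of $1/T$. This moves it by at most $S/T$ in $\ell_1$. The rounded measures number at most $(T(T+1))^S\le T^{3S}=M^{33S}$.

Consider either seminorm, with its separation $\Delta$. A rounded measure is at distance less than $\Delta/2$ from at most one $\mu^w$. Since $2M^{33S}<M^{35S}$, some $\mu^w$ is at distance at least $\Delta/2$ from every rounded measure, in both seminorms at once.

Finally, $S/T\le M^{-10}\le\Delta/4$. So this $\mu^w$ is at distance at least $\Delta/4$ from every distribution on at most $S$ messages. Substituting $L=70S$ gives both claims. ∎

### A.4 The lower bound

*Proof of Theorem 3.1.* Let $q$ be the largest power of two with $q\le4(B-1)$. Then $q\ge4$ and $B\le q\le4S$. Let $M$ be the largest power of two with $M^{35}\le n$. Then $M\ge70S$ and $\log_2M\ge(\log n)/70$.

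Take $T$, $h$ and $\mu$ from Proposition 3.4, and build the market of Section 3.2. Proposition 3.3 applies because $24qST^3\le96S^2M^{33}\le n$.

Assume first that $\eta\le1$. The optimal mixture has peak at most $(4+q)/4\le B$. For any dual mixture $X$ with at most $S$ components, the two propositions give an absolute constant $c_1>0$ such that

$$
\bar d\ge c_1\sqrt{B/S},\qquad d_{\max}\ge c_1\min\{1,\sqrt{\log n/S}\}.
$$

The itemwise bound follows from $\mathcal L_{\rm item}(X)\ge d_{\max}/5$ and $d_{\max}\ge\bar d$.

Under $X$, every user is shown an item of its set. The numbers $z_i:=(\mathrm{Imp}_i(X)-4)/(4+\eta)$ therefore sum to zero. The function $z-\log(1+z)$ is nonnegative, and it is at least $z^2/2$ for $z\le0$. Hence

$$
\mathcal L_{\rm wel}(X)=\frac1n\sum_i\big(z_i-\log(1+z_i)\big)\ge\frac1{50n}\sum_id_i^2\ge\frac{\bar d^{\,2}}{50}\ge\frac{c_1^2B}{50S}.
$$

It remains to allow any $\eta>0$ and to make the relevance scores binary. All user weights are rational, so they have a common denominator $D\ge\eta$. Replace a user of weight $w$ by $Dw$ users of weight one with the same set. This multiplies by $D$ the impacts of every dual mixture and the optimal impacts. Peaks and losses in the new market equal those in the old market with smoothing parameter $\eta/D\le1$. ∎

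### A.5 Subsampling

*Proof of Proposition 3.2.* For a random component $P$, put $\xi_i:=\mathrm{Imp}_i(P)/(\eta+y_i^\star)$. Then $0\le\xi_i\le B$ and $\mathbb E\xi_i\le1$, so $\mathbb E\xi_i^2\le B$. The relative error $z_i:=(\mathrm{Imp}_i(\hat X)-y_i^\star)/(\eta+y_i^\star)$ is the average of $S$ independent centered copies of $\xi_i$.

The inequality $\exp(-x)\le1-x+x^2/2$ for $x\ge0$ gives $\mathbb E\exp(-\theta(\xi_i-\mathbb E\xi_i))\le\exp(\theta^2B/2)$ for $\theta\ge0$. Hence $\Pr[z_i\le-\varepsilon]\le\exp(-S\varepsilon^2/(2B))$.

Take $\varepsilon:=\sqrt{2B\log(4n)/S}\le1/2$. With probability at least $3/4$, every $z_i$ exceeds $-\varepsilon$. By Markov's inequality, $\sum_iz_i^2\le4nB/S$ with probability at least $3/4$.

First-order optimality says that $\sum_i\xi_i\le\sum_i\mathbb E\xi_i$ for every component. Equality must then hold for every component, so $\sum_iz_i=0$. On both events, the inequality $\log(1+z)\ge z-z^2$ for $z\ge-1/2$ gives $n\mathcal L_{\rm wel}(\hat X)\le\sum_iz_i^2\le4nB/S$. ∎

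## B Proofs for User-Coupled Mixtures

A *generalized permutahedron* [13] is a polytope in $\mathbb R^n$ each of whose edges is parallel to some $\mathbf e_i-\mathbf e_j$, where $\mathbf e_i$ is a standard basis vector. We first round sums of such polytopes and then apply the result to rankings.

### B.1 Unbiased rounding to vertices

**Lemma B.1.** *Let $Q_1,\dots,Q_J$ be generalized permutahedra. Suppose that on each of them, coordinate $i$ ranges over an interval of length at most $w_i$. For every $y\in Q_1+\dots+Q_J$, there are jointly distributed random vertices $v_j$ of $Q_j$ such that:*

- *$\mathbb E\sum_jv_j=y$;*
- *coordinate $i$ of $\sum_jv_j$ always lies in one fixed interval of length $w_i$.*

*Proof.* **Independent faces.** As in the usual proof of the Shapley–Folkman lemma, take an extreme point $(x_j)_j$ of $\{(x_j)_j\in\prod_jQ_j:\sum_jx_j=y\}$. Let $G_j$ be the face of $Q_j$ that contains $x_j$ in its relative interior. The direction spaces of these faces form a direct sum. Otherwise $(x_j)_j$ could be perturbed in two opposite directions.

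**Blocks.** For each $j$, join $i$ and $i'$ when $G_j$ has an edge parallel to $\mathbf e_i-\mathbf e_{i'}$. Call the connected components with at least two elements the *blocks* of $j$. Blocks of different $j$ are regarded as distinct. The direction space of $G_j$ is the direct sum, over its blocks $A$, of the spaces of zero-sum vectors supported on $A$. Coordinates outside the blocks are constant on $G_j$.

The face $G_j$ is the product of its projections onto the connected components. To see this, recall that a vertex maximizes a linear function exactly when no incident edge improves it. Each edge changes the coordinates of only one block. A maximizing vertex therefore also maximizes the restriction of the function to each component, so the support function of $G_j$ is the sum of those of the projections.

For each block, fix a distribution on the vertices of its projection whose mean is the projection of $x_j$. It suffices to couple these distributions.

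**A forest.** The incidence graph between coordinates and blocks has no cycle. A cycle $i_1,A_1,i_2,\dots,i_t,A_t,i_1$ would give the relation $(\mathbf e_{i_1}-\mathbf e_{i_2})+\dots+(\mathbf e_{i_t}-\mathbf e_{i_1})=0$. Its terms are nonzero and belong to distinct summands of a direct sum, which is impossible.

**Coupling at one coordinate.** Consider two real random variables whose ranges have length at most $w$. Write one as a nondecreasing function and the other as a nonincreasing function of the same uniform variable. Between any two outcomes, one changes by an amount in $[0,w]$ and the other by an amount in $[-w,0]$. Their sum thus has a range of length at most $w$.

By induction, the same holds for any finite number of variables. For each $i$, fix such a coupling of the $i$-th coordinates of the blocks that contain $i$.

**Gluing.** Root each tree that contains a block at one of its blocks, and sample the vertex of that block. Then proceed away from the root. At a coordinate $i$, draw the $i$-th coordinates of the child blocks from the fixed coupling, conditioned on the value in the parent block. Draw the vertex of each child block from its own distribution, conditioned on its $i$-th coordinate.

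By induction along the tree, each block has its prescribed distribution and each coordinate has its prescribed coupling. These are the two required properties. ∎

### B.2 Rankings with position caps

The next lemma keeps the rounding from placing an item higher than the input policy ever does. It is closely related to the description of the edges of Bruhat interval polytopes [17], and we give a direct proof.

**Lemma B.2.** *Fix positions $k_1,\dots,k_n$. Call a ranking $\pi$ admissible if the position $\pi(i)$ of each item satisfies $\pi(i)\ge k_i$. If an admissible ranking exists, then the convex hull $Q$ of the admissible exposure vectors $(e(\pi(i)))_i$ is a generalized permutahedron.*

*Proof.* Let $\gamma\in\mathbb R^n$ have distinct coordinates. Process the items in decreasing order of $\gamma_i$, and give each item $i$ the smallest free position that is at least $k_i$. We claim that this greedy rule succeeds and maximizes $\sum_i\gamma_ie(\pi(i))$ over admissible rankings.

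Suppose that an optimal $\pi$ agrees with the rule before item $i$. The position $\pi(i)$ is free, so the rule finds some position $k\le\pi(i)$. If $k<\pi(i)$, then $\pi$ gives $k$ to a later item $j$. Swapping $i$ and $j$ preserves admissibility. It changes the objective by $(\gamma_i-\gamma_j)(e(k)-e(\pi(i)))\ge0$. Induction proves the claim.

Now let $[v,v']$ be an edge of $Q$. The vectors that expose exactly this edge form a nonempty open subset of the hyperplane $(v-v')^\perp$. If $v-v'$ is parallel to no $\mathbf e_i-\mathbf e_j$, this subset contains a vector $\gamma$ with distinct coordinates.

For small $\varepsilon>0$, the vectors $\gamma\pm\varepsilon(v-v')$ order the items in the same way, so they share a greedy maximizer. But their unique maximizers are $v$ and $v'$, a contradiction. ∎

### B.3 User-coupled compression

*Proof of Theorem 4.1.* For each user $u$, apply Lemma B.2 with $k_i:=\min\{k:X_{u,i,k}>0\}$, and call the resulting polytope $Q_u$. By the Birkhoff–von Neumann theorem, $X_u$ is a mixture of admissible rankings. The impact vector of $X$ therefore lies in

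$$
\mathcal K_X:=\sum_u\mathrm{diag}\big(r(u,\cdot)\big)Q_u.
$$

Let $y$ maximize $\sum_iy_i$ over the points of $\mathcal K_X$ that satisfy $y_i\ge\mathrm{Imp}_i(X)$ for all $i$. By linear programming duality, there are multipliers $\theta_i\ge0$ such that $y$ maximizes $\sum_i\lambda_iy_i$ over all of $\mathcal K_X$, where $\lambda_i:=1+\theta_i$.

Put $\Lambda_u:=\mathrm{diag}(\lambda_ir(u,i))_i$, and let $G_u$ be the face of $Q_u$ that maximizes $\sum_i\lambda_ir(u,i)x_i$. Then $(\lambda_iy_i)_i\in\sum_u\Lambda_uG_u$.

An edge of $G_u$ parallel to $\mathbf e_i-\mathbf e_j$ forces $\lambda_ir(u,i)=\lambda_jr(u,j)$. Its image under $\Lambda_u$ is therefore a point or is again parallel to $\mathbf e_i-\mathbf e_j$. Every edge of a linear image of a polytope is parallel to the image of some edge. Hence $\Lambda_uG_u$ is a generalized permutahedron. Its vertices come from admissible rankings, and its $i$-th coordinate lies in $[0,\lambda_ib_i]$.

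Apply Lemma B.1 to $S$ copies of each polytope $S^{-1}\Lambda_uG_u$. The $s$-th copies specify one ranking per user, and these rankings form a tensor $P^{(s)}$. Put $\hat X:=S^{-1}\sum_sP^{(s)}$. Then $\mathrm{Imp}_i(\hat X)$ has mean $y_i$ and lies in a fixed interval of length $b_i/S$. Every outcome satisfies the itemwise claim.

Now assume (4.1) and $S>B$. The variable $z_i:=(\mathrm{Imp}_i(\hat X)-y_i)/(\eta+y_i)$ has mean zero and a range of length at most $B/S$. So $|z_i|\le B/S$ and $\mathbb Ez_i^2\le B^2/(4S^2)$. Taylor's theorem gives $\log(1+z_i)\ge z_i-z_i^2/(2(1-B/S)^2)$. Thus

$$
\mathbb EF_\eta(\hat X)\ge\sum_i\log(\eta+y_i)-\frac{nB^2}{8(S-B)^2}\ge F_\eta(X)-\frac{nB^2}{8(S-B)^2}.
$$

Some outcome has welfare at least this expectation. ∎

### B.4 Tightness and the final rates

*Proof of Proposition 4.2.* We use weighted users as in Section 3.2, with $K=1$ and $e(1)=1$. Put $\theta:=(B-1)/(2S)<1/2$ and form $\lfloor n/(2S)\rfloor$ groups of $2S$ items.

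Each group has one shared user of weight $2\eta(B-1)$, whose set is the group. Each grouped item has a private user of weight $\eta(1-2\theta)$. Each leftover item has a private user of weight $\eta$.

The total weight is $n\eta$. Rotating each shared user through its group gives every item impact $\eta$, which is optimal by concavity. This rotation is a dual mixture with peak at most $B$.

In a mixture with at most $S$ components, each group contains $S$ items that never win the shared user. For these items, $\eta+\mathrm{Imp}_i\le2\eta(1-\theta)$, which proves the itemwise bound. Over the other $S$ items of the group, the average of $\eta+\mathrm{Imp}_i$ is at most $2\eta(1+\theta)$.

By concavity, each group loses at least $-S\log(1-\theta^2)\ge S\theta^2$ in welfare. Leftover items cannot gain, and there are at least $(n-2S)/(2S)$ groups. Dividing by $n$ gives the welfare bound. ∎

*Proof of Corollary 4.3.* The table combines Theorems 3.1 and 4.1 with Propositions 3.2 and 4.2.

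For the last statement, $O(\varepsilon^{-2}\log n)$ dual vectors suffice by Proposition 3.2. Conversely, take $S:=\lfloor c_2\varepsilon^{-2}\log n\rfloor$ for a sufficiently small absolute constant $c_2>0$. Since $\varepsilon^{-2}\le n^{1/40}$, we have $(140S)^{35}\le n$. For small $\varepsilon$ we also have $S\ge B$. Theorem 3.1 then gives itemwise loss at least $c_0\min\{1,\varepsilon/\sqrt{c_2}\}>\varepsilon$.

For ranking tensors, Theorem 4.1 shows that $\lceil B/\varepsilon\rceil$ components suffice. Proposition 4.2 shows that $\Omega(1/\varepsilon)$ are needed. ∎
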